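\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\Ew{\mathbb E_\omega}
\def\PP{\mathbb P}
\def\Tr{\mathrm{Tr}}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\Ke{K^{\mathrm{eff}}}
\def\Kb{\bar K}
\def\pp{\phi_\omega\otimes\phi_\omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Implicit Regularization of Arbitrary Random Features:\\ Matching Bounds for Every Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling finitely many Gaussian Random Features (RF) is known to act as an increase of the ridge. We ask what replaces this law for a general feature distribution, with no concentration, moment or incoherence hypothesis and possibly with no ridge. A deterministic equation assigns an effective ridge to each feature, and hence an \emph{effective kernel} to each width. We prove that if this kernel grows subquadratically with the width, the average RF predictor of width $P$ is a kernel ridge predictor whose kernel lies between the effective kernels of widths $P/C$ and $CP$. This determines the approximation error of every individual target up to a constant, with no logarithmic loss. The growth exponent $2$ is sharp. Without any growth condition, bounds hold at widths of order $P/\log P$ and $P^2$, and neither can be improved. As consequences, we obtain a necessary and sufficient condition for the Gaussian law to hold up to constants in the subquadratic regime, and we show that it holds for ReLU features on the sphere of $\RR^d$ with absolute constants, for all $d\ge5$, all widths, all ridges and all targets.
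\end{abstract}

\section{Introduction}

This paper studies how the Random Feature (RF) model of \citet{rahimi} at finite width differs from the kernel method it approximates.

For Gaussian features, \citet{jacot} gave a simple answer. On average, $P$ features with ridge $\lambda$ behave like Kernel Ridge Regression (KRR) with the larger ridge $\tilde\lambda$ that solves
\begin{equation}\label{eq:jacot}
\tilde\lambda=\lambda+\frac{\tilde\lambda}{P}\sum_i\frac{d_i}{d_i+\tilde\lambda},
\end{equation}
where the $d_i$ are the eigenvalues of the kernel. They expected the result to extend beyond Gaussian features, although their experiments show a gap between Fourier and Gaussian features at small width. Their bound also degenerates as $\lambda\to0$, which is where the implicit regularization is the only regularization.

Later extensions of \eqref{eq:jacot} rely on hypotheses under which the features resemble Gaussian vectors, typically the concentration of quadratic forms. Such hypotheses are not available for common features in fixed dimension. A sample of ReLU neurons, for instance, contains nearly parallel pairs and leaves gaps. Without these hypotheses, the general tools are upper bounds through leverage scores and lower bounds by dimension counting. The latter concern classes of targets, and in general do not say how many features a \emph{given} target requires.

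We give matching upper and lower bounds for individual targets. The only hypothesis is a growth condition on the solution of a deterministic equation.

\subsection{Contributions}

We consider i.i.d.\ features with an arbitrary law on a Hilbert space. A feature-dependent version of \eqref{eq:jacot} defines an effective kernel $\Ke_Q$ for each width $Q$. Our results are as follows.
\begin{itemize}
\item If $\Ke_Q$ grows subquadratically in $Q$, the average RF predictor is exactly a KRR predictor, with a kernel $\Kb_P$ satisfying
\[
\Ke_{P/C}\preceq\Kb_P\preceq\Ke_{CP}.
\]
The constant $C$ is explicit and depends only on the growth condition. The ridge may be zero. The expected error and the typical error of every target are thereby determined up to constants.
\item The exponent $2$ is critical. At quadratic growth and beyond, close pairs of features can make the RF model better than the effective kernel predicts, by an unbounded factor.
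\item With no hypothesis, the error at width $P$ is still bracketed by the predictions at widths of order $P/\log P$ and $P^2$. Both widths are optimal.
\item In the subquadratic regime, we characterize the feature distributions for which the scalar law \eqref{eq:jacot} holds up to constants.
\item For ReLU features on the sphere of $\RR^d$ with $d\ge5$, the scalar law gives the risk, the bias and the variance of the ridgeless population fit, for every target, within absolute constants.
\end{itemize}
The bounds hold up to constants and are not asymptotic equalities. They concern the norm in which the model is fitted, which may be that of a training set or that of a data distribution.

\subsection{Related works}

\textbf{Effective ridge beyond Gaussian features.}
Deterministic equivalents are known for concentrated features \citep{louart,chouard,latourelle}, down to local spectral scales \citep{fan,ma}. Ridgeless or dimension-free versions are due to \citet{derezinski}, \citet{cheng} and \citet{defilippis}, under sub-Gaussian or concentration hypotheses. \citet{ghorbani} and \citet{mei} compute the RF error up to a vanishing additive term in high dimension, using hypercontractivity and spectral gaps. Where these results apply, they identify leading constants, which ours do not.

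\textbf{Approximation by random features.}
\citet{bachq}, \citet{rudi} and \citet{avron} bound the required width by the largest ridge leverage score times a logarithm. Lower bounds are known for unit balls of targets \citep{bachq}, for hard single neurons \citep{yehudai}, and for spectral approximation on particular datasets \citep{avron}. Sharp rates in special geometries include those of \citet{ks} for random points in Sobolev spaces, and the saturation bound of \citet{mao} for quasi-uniform ReLU neurons.

\textbf{Self-consistent reweighting.}
The equation that we use is not new. It appears in the replica theory of learning curves of \citet{malzahn}, whose scalar case is an approximation of \citet{sollich}, and in the study of row sampling by \citet{niu}. Its ridgeless form is a regularized version of the scalings of \citet{tyler} and \citet{forster}, and it is related to Lewis weights and to the reweighting of \citet{cohen}. Our upper bounds adapt known methods: matrix concentration, and Maurey's sampling argument in a multilevel form close to that of \citet{krieg}. The main new ingredient is the lower bound.

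\subsection{Outline}
\begin{itemize}
\item Section \ref{sec:setup} defines the RF predictor and the effective kernel.
\item Section \ref{sec:first} gives basic properties and the bounds that need no hypothesis (Proposition \ref{prop:free}).
\item Section \ref{sec:avg} states the main result (Theorem \ref{thm:main}), the criterion for the scalar law (Theorem \ref{thm:scalar}) and the application to ReLU features (Corollary \ref{cor:relu}).
\item Section \ref{sec:fluct} treats a single draw of the features (Theorem \ref{thm:draw}) and the critical exponent (Proposition \ref{prop:critical}).
\item Section \ref{sec:concl} concludes. Appendix \ref{app} contains the proofs.
\end{itemize}

\section{Setup}\label{sec:setup}

Let $H$ be a separable real Hilbert space and let $\omega\mapsto\phi_\omega\in H\setminus\{0\}$ be a measurable map on a probability space. We draw $\omega_1,\omega_2,\dots$ independently and write $\phi_j=\phi_{\omega_j}$. For a fixed training set, $H=\RR^N$ and $\phi_\omega$ lists the values of a feature on the data. For a data distribution $\mathcal D$, we take $H=L^2(\mathcal D)$.

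\begin{definition}[Random Feature Predictor]
For a target $y\in H$ and a penalty $\mu\ge0$, let
\begin{equation}\label{eq:rf}
\cE_P(y)=\min_{b\in\RR^P}\Big\|y-\sum_{j=1}^Pb_j\phi_j\Big\|^2+\mu\sum_{j=1}^Pb_j^2 .
\end{equation}
The RF predictor is $\hat f_P=\sum_jb_j\phi_j$, where $b$ is a minimizer.
\end{definition}

The $\lambda$-RF predictor of \citet{jacot} corresponds to $\mu=\lambda P$. When we compare different widths, we keep $\mu$ fixed.

For a bounded operator $X\succeq0$ and a real number $Q>0$, set
\begin{equation}\label{eq:F}
\cF_Q(X)=Q\,\Ew\left[\frac{\pp}{\mu+\ip{\phi_\omega}{(I+X)^{-1}\phi_\omega}}\right].
\end{equation}
The integrand has norm at most $1+\|X\|$, so no moment condition is needed. The map $\cF_Q$ is nondecreasing.

\begin{definition}[Effective Kernel]
Let $X^{(0)}=0$ and $X^{(k+1)}=\cF_Q(X^{(k)})$. This sequence increases, and we define $M_Q=\lim_k(I+X^{(k)})^{-1}$. If the sequence is bounded, we say that the effective kernel $\Ke_Q=\lim_kX^{(k)}$ exists. The limits are strong limits.
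\end{definition}

When $\Ke_P$ exists, $M_P=(I+\Ke_P)^{-1}$, and with $\mu=\lambda P$ we have
\begin{equation}\label{eq:local}
\Ke_P=\Ew\left[\frac{\pp}{\tilde\lambda(\omega)}\right],\qquad
\tilde\lambda(\omega)=\lambda+\frac1P\ip{\phi_\omega}{M_P\phi_\omega}.
\end{equation}
Thus $\ip y{M_Py}$ is the optimal loss of an infinitely wide model in which the feature $\omega$ carries its own ridge $\tilde\lambda(\omega)$. A feature is penalized according to how poorly the model reproduces it.

\subsection{Bias-Variance Decomposition}

Let $G_P=(I+\mu^{-1}\sum_{j\le P}\phi_j\otimes\phi_j)^{-1}$. For $\mu=0$, let $G_P$ be the projection onto the orthogonal complement of $\phi_1,\dots,\phi_P$. With $R_P=\EE[G_P]$,
\[
\cE_P(y)=\ip y{G_Py},\qquad \hat f_P=y-G_Py,\qquad \EE[\hat f_P]=y-R_Py .
\]
For $\mu=0$, the expected error splits into a squared bias and a variance:
\begin{equation}\label{eq:bv}
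\EE\|y-\hat f_P\|^2=\ip y{R_Py}=\|R_Py\|^2+\ip y{R_P(I-R_P)y}.
\end{equation}
In $L^2(\mathcal D)$, a lower bound on this error applies to every method of training the outer weights, from any number of samples.

\subsection{Additional Notation}

We write $\preceq$ for the order of quadratic forms, and $X\asymp X'$ if $X'/C\preceq X\preceq CX'$ for a constant $C$. If $\Ew\|\phi_\omega\|^2<\infty$, the kernel is $K=\Ew[\pp]$. Its eigenvalues are $d_1\ge d_2\ge\cdots$, and its effective dimension is $\mathcal N(\tau)=\sum_id_i/(d_i+\tau)$. The \emph{scalar effective ridge} $\tau_Q$ is the positive solution of
\[
Q=\mu/\tau+\mathcal N(\tau),
\]
or $0$ if there is none. For $Q=P$ and $\mu=\lambda P$, this equation is \eqref{eq:jacot}.

\section{First Observations}\label{sec:first}

The effective kernel can be estimated without solving its equation, by testing trial operators.

\begin{proposition}\label{prop:basic}
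Let $X\succeq0$ be bounded.
\begin{enumerate}
\item $M_Q$ is nonincreasing in $Q$. Where $\Ke_Q$ exists, it equals $\cF_Q(\Ke_Q)$, and $\Ke_Q/Q$ is nondecreasing.
\item If $\cF_Q(X)\preceq X$, then $\Ke_Q$ exists and $\Ke_Q\preceq X$.
\item If $\Ke_Q$ exists and $X\preceq\cF_{Q'}(X)$ for some $Q'<Q$, then $X\preceq\Ke_Q$.
\item If for each $\tau>0$ the leverage score $\ip{\phi_\omega}{(K+\tau)^{-1}\phi_\omega}$ does not depend on $\omega$, then $M_Q=\lim_{\tau\searrow\tau_Q}\tau(K+\tau)^{-1}$. In that case $\Ke_Q=K/\tau_Q$ whenever $\tau_Q>0$.
\end{enumerate}
\end{proposition}

Outside the last case, the scalar law can be wrong by a power of $P$. Let $\mu=0$, and let the feature be the $k$-th element of an orthonormal basis, such as a Fourier basis, with probability $\pi_k\asymp k^{-\alpha}$. The eigenvalues of $R_P$ are $(1-\pi_k)^P$, and those of $M_P$ are $(1-P\pi_k)_+$. Both say that the modes up to $k\asymp P^{1/\alpha}$ are learned. The scalar law puts this cutoff at $k\asymp P$.

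The operator $M_Q$ controls every RF model in the following sense.

\begin{proposition}\label{prop:free}
For every feature distribution, $\mu\ge0$, $P\ge1$ and $Q\ge1$,
\begin{align}
R_P&\succeq\Big(1-\frac{P(P+1)}Q\Big)M_Q,\label{eq:birthday}\\
\PP\big(G_P\preceq2M_Q\big)&\ge1-4(Q+1)e^{-P/(10Q)}.\label{eq:coupon}
\end{align}
\end{proposition}

One example shows that both losses are necessary. Let $y,e_1,\dots,e_n$ be an orthonormal basis, let $\mu=0$, and let $\phi=\sigma y+\sqrt n\,e_i$ with $(\sigma,i)$ uniform in $\{\pm1\}\times\{1,\dots,n\}$. Then $K=I$ and $M_Q=(1-Q/(n+1))_+I$.
\begin{itemize}
\item If $P/\sqrt n\to\infty$, then with probability tending to one some index $i$ is drawn with both signs, so that $\cE_P(y)=0$. Since $M_{n/2}\succeq I/2$, no bound $R_P\succeq cM_Q$ can hold in general with $Q=o(P^2)$.
\item The event $G_P\preceq2M_{n+1}=0$ requires every index to be drawn. This takes about $n\log n$ features.
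\end{itemize}

\section{Average Predictor}\label{sec:avg}

In the example above, the effective kernel blows up at a finite width. Our main result says that both losses disappear under a bound on its growth.

\begin{theorem}\label{thm:main}
Let $\mu\ge0$. Suppose that $\Ke_Q$ exists for all $Q>0$ and that, for some constant $A$,
\begin{equation}\label{eq:growth}
\int_1^\infty\Ke_{sQ}\,\frac{ds}{s^3}\preceq A\,\Ke_Q\qquad\text{for all }Q>0 .
\end{equation}
Then for every $P\ge1$ there is an operator $\Kb_P$ such that $\EE[\hat f_P]=\Kb_P(\Kb_P+I)^{-1}y$ for all $y\in H$, and
\begin{equation}\label{eq:main}
\Ke_{P/(6A)}\preceq\Kb_P\preceq\Ke_{1728AP}.
\end{equation}
In particular, there is an absolute constant $C$ such that, for every target $y$,
\begin{equation}\label{eq:target}
\frac{\ip y{M_Py}}{CA^3}\le\ip y{M_{1728AP}\,y}\le\EE[\cE_P(y)]\le\ip y{M_{P/(6A)}\,y}\le CA^3\ip y{M_Py}.
\end{equation}
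\end{theorem}

\begin{proof}[Sketch of proof]
Let $S_n(\omega)=\mu+\cE_n(\phi_\omega)$ measure how poorly $n$ sampled features reproduce the feature $\omega$. We first show that
\[
P\,\Ew\left[\frac{\pp}{\EE[S_P(\omega)]}\right]\preceq\Kb_{2P},
\qquad
\Kb_P\preceq4P\,\Ew\left[\EE\Big[\frac1{S_{2P}(\omega)}\Big]\pp\right].
\]
The first inequality comes from Monte Carlo sampling and gives half of \eqref{eq:main} by induction. The second comes from averaging the optimal weights over the sample. To use it, we must control the lower tail of $S_n(\omega)$ without concentration.

We do this across widths. A value that $S_n(\omega)$ reaches with probability above $1/k$ is typically reached by $S_{kn}(\omega)$. So the medians at larger widths control the harmonic mean at width $n$, and this produces the integral in \eqref{eq:growth}. In turn, the harmonic means bound from below the median error of every target, including the target $\phi_\omega$. The two steps form a contraction, which forces the medians to stay above their deterministic prediction. Details are in Appendices \ref{app:upper} and \ref{app:lower}.
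\end{proof}

The effective kernel always grows at least linearly, so $A\ge1$. Condition \eqref{eq:growth} holds in the following cases.
\begin{itemize}
\item If $\Ke_{sQ}\preceq C_0s^\alpha\Ke_Q$ for all $s\ge1$, with $\alpha<2$, one can take $A=C_0/(2-\alpha)$.
\item If $\mu>0$ and $\|\phi_\omega\|^2\le B$, then $QK/(\mu+B)\preceq\Ke_Q\preceq QK/\mu$, and one can take $A=1+B/\mu$.
\end{itemize}
The first case is the substantial one, since it allows $\mu=0$.

\emph{Remark.} The upper bound on the error only needs $\Ke_{2Q}\preceq D\Ke_Q$ for $Q\le P/6$ (Proposition \ref{prop:upper}), so it holds under polynomial growth of any degree. The lower bound uses all larger widths. For a ridgeless fit on a finite training set, $\Ke_Q$ ceases to exist at large $Q$, and the lower bound that we prove there is \eqref{eq:birthday}.

\subsection{Scalar Effective Ridge}

We can now decide when the Gaussian law is correct. Assume that $\Ew\|\phi_\omega\|^2<\infty$ and that, for some $1\le\alpha<2$ and $C_0\ge1$,
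\begin{equation}\label{eq:tau}
0<\tau_Q\le C_0s^\alpha\tau_{sQ}\qquad\text{for all }Q>0,\ s\ge1 .
\end{equation}
This holds for every $\mu\ge0$ if $d_i\asymp i^{-\alpha}$ with $1<\alpha<2$ (Lemma \ref{lem:tail}). Define the normalized leverage, which has mean one, by
\[
w_P(\omega)=\frac1P\Big(\frac\mu{\tau_P}+\ip{\phi_\omega}{(K+\tau_P)^{-1}\phi_\omega}\Big).
\]

\begin{theorem}\label{thm:scalar}
Under \eqref{eq:tau}, the following are equivalent.
\begin{enumerate}
\item[(i)] $R_P$ is invertible, and $\Kb_P=R_P^{-1}-I$ satisfies $\Kb_P\asymp K/\tau_P$, uniformly in $P\ge1$.
\item[(ii)] $\Ew[\pp/w_P(\omega)]\asymp K$, uniformly in $P\ge1$.
\end{enumerate}
The constant in each statement depends only on the constant in the other and on $\alpha$ and $C_0$.
\end{theorem}

In words, the Gaussian law holds up to constants exactly when reweighting the features by their inverse leverage changes the kernel by a bounded factor. This is so if $w_P$ is bounded above and below, but (ii) also tolerates rare atypical features.

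\subsection{Risk of ReLU Features}

Let $\phi_\omega(x)=\max(\omega\cdot x,0)$, with $\omega$ and $x$ uniform on the unit sphere of $\RR^d$, and let $H$ be the corresponding $L^2$ space. Let $\xi_k$ be the eigenvalue of $K$ on the spherical harmonics of degree $k$, and let $y_k$ be the degree-$k$ component of $y$.

\begin{corollary}\label{cor:relu}
There is an absolute constant $C$ such that, for all $d\ge5$, $P\ge1$ and $\mu\ge0$, there are numbers $\tau_{P,k}\in[\tau_P/C,C\tau_P]$ with
\[
\EE[\hat f_P]=\sum_k\frac{\xi_k}{\xi_k+\tau_{P,k}}\,y_k\qquad\text{for all }y\in H .
\]
For $\mu=0$, the following hold with absolute constants:
\begin{gather*}
\EE\|y-\hat f_P\|^2\asymp\sum_k\frac{\tau_P\|y_k\|^2}{\xi_k+\tau_P},\\
\|y-\EE\hat f_P\|^2\asymp\sum_k\frac{\tau_P^2\|y_k\|^2}{(\xi_k+\tau_P)^2},\qquad
\EE\|\hat f_P-\EE\hat f_P\|^2\asymp\sum_k\frac{\tau_P\xi_k\|y_k\|^2}{(\xi_k+\tau_P)^2}.
\end{gather*}
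\end{corollary}

No relation between $P$ and $d$ is assumed, and the errors are multiplicative. The corollary therefore covers fixed dimension, the polynomial regimes of \citet{ghorbani}, and everything in between. For fixed $d$ and $\mu=0$ we have $\tau_P\asymp P^{-(d+2)/(d-1)}$. Every target in the range of $K^{1/2}$ is approximated at this rate, and no nonzero target is approximated faster.

\section{Fluctuations}\label{sec:fluct}

The expectation in \eqref{eq:target} is not produced by rare draws of the features.

\begin{theorem}\label{thm:draw}
Under the hypotheses of Theorem \ref{thm:main}, for every $y\in H$ and all integers $P,k\ge1$,
\[
\PP\Big(\cE_P(y)<\tfrac12\ip y{M_{1728AkP}\,y}\Big)\le\frac1k,
\qquad
\PP\Big(\cE_{kP}(y)>2\ip y{M_{P/(6A)}\,y}\Big)\le2^{-k}.
\]
\end{theorem}

\subsection{Critical Exponent}

The exponent $2$ has a simple interpretation. Two features that are $s$ times closer than usual, as measured by probability mass, give the model access to the resolution of width $sP$. A sample of size $P$ contains about $P/s$ such pairs, whereas a sample of size $sP$ contains about $sP$. These pairs can therefore contribute a fraction $s^{-2}$ of $\Ke_{sP}$. Condition \eqref{eq:growth} asks that these contributions be summable over dyadic values of $s$. When they are not, the conclusion can fail.

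\begin{proposition}\label{prop:critical}
Let $\mu=0$ and $\alpha\ge2$. There are features of constant norm and constant leverage, with $d_i\asymp i^{-\alpha}$, and a target $y$, such that
\[
\ip y{M_Py}\asymp P^{-\alpha}\qquad\text{and}\qquad\EE[\cE_P(y)]=o(P^{-\alpha}).
\]
\end{proposition}

Together with Theorem \ref{thm:scalar}, this locates the transition exactly. The ridgeless Gaussian law holds up to constants for all features with constant leverage and spectrum $d_i\asymp i^{-\alpha}$ if and only if $\alpha<2$.

\section{Conclusion}\label{sec:concl}

For a general feature distribution, finite width acts as a separate ridge on each feature, given by \eqref{eq:local}. When the resulting kernel grows subquadratically, it describes the average predictor and the error of every target up to a constant factor in the width (Theorems \ref{thm:main} and \ref{thm:draw}). The scalar ridge of Jacot et al.\ is recovered under the balance condition of Theorem \ref{thm:scalar}, which ReLU features on the sphere satisfy.

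The results also apply with features and samples exchanged. Let $H$ be the reproducing kernel Hilbert space of a kernel $\kappa$, let $\phi_x=\kappa(x,\cdot)$, and let $\mu$ be a noise variance. Then $\cE_P(y)$ is the posterior variance of the functional represented by $y$, in Gaussian process regression on $P$ i.i.d.\ inputs. Under \eqref{eq:growth}, Theorem \ref{thm:main} thus justifies, up to constants and at every point, the posterior variance predicted by \citet{malzahn}, including in the noiseless case.

We leave two questions open. One is the test error of a model fitted on a number of samples comparable to its width. The other is the extension to neurons that each contribute a block of features, as in the neural tangent model.

\appendix

\section{Proofs}\label{app}

Appendix \ref{app:basic} collects elementary facts. Theorems \ref{thm:main} and \ref{thm:draw} are proved in Appendices \ref{app:upper} and \ref{app:lower}. The remaining subsections prove the other statements.

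\subsection{Properties of the Effective Kernel}\label{app:basic}

Write $v(\omega)=\mu+\|\phi_\omega\|^2$. We have $\|\cF_1(0)\|\le1$. Since inversion reverses the order, for every $c\ge1$,
\begin{equation}\label{eq:mono}
I+X\preceq c(I+X')\quad\Longrightarrow\quad\cF_Q(X)\preceq c\,\cF_Q(X').
\end{equation}
If $t$ is a function of $\omega$ with $\inf t/v>0$, then
\begin{equation}\label{eq:var}
\Big\langle y,\Big(I+\Ew\Big[\frac{\pp}{t(\omega)}\Big]\Big)^{-1}y\Big\rangle
=\min_{a:\ \Ew[ta^2]<\infty}\ \|y-\Ew[a\phi]\|^2+\Ew[ta^2].
\end{equation}
This is the ridge identity $\min_a\|y-Ta\|^2+\|a\|^2=\ip y{(I+TT^*)^{-1}y}$, for the bounded operator $Ta=\Ew[a\phi]$ on the $L^2$ space with weight $t$.

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(1) By induction, each $X^{(k)}$ is nondecreasing in $Q$. If the sequence is bounded, it converges strongly and so do the inverses $(I+X^{(k)})^{-1}$. Monotone convergence then gives $\Ke_Q=\cF_Q(\Ke_Q)$. Hence $\Ke_Q/Q=\cF_1(\Ke_Q)$ is nondecreasing.

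(2) By induction, $X^{(k)}\preceq X$ for all $k$.

(3) Let $c\ge1$ be minimal with $I+X\preceq c(I+\Ke_Q)$. By \eqref{eq:mono}, $X\preceq c\,\cF_{Q'}(\Ke_Q)=(cQ'/Q)\Ke_Q$. Minimality gives $c\le\max(1,cQ'/Q)$, so $c=1$.

(4) Letting $\tau\to\infty$ shows that $\|\phi_\omega\|$ is constant as well. Hence $X^{(k)}=x_kK$, where $x_0=0$ and $x_{k+1}=Q/(\mu+\sum_id_i/(1+x_kd_i))$. This sequence increases to the unique fixed point $1/\tau_Q$, or to infinity if there is no fixed point.
\end{proof}

\textbf{A regularized model.} For $0<\eta\le1$, the \emph{$\eta$-model} is obtained by giving the feature $\omega$ the penalty
\[
\mu_\eta(\omega)=\mu+\eta\|\phi_\omega\|^2\ge\eta\,v(\omega)
\]
in place of $\mu$, both in \eqref{eq:rf} and in \eqref{eq:F}. Its effective kernel always exists, with norm at most $Q/\eta$. As $\eta\searrow0$, its errors decrease to $\cE_P(y)$, so its operators $G_P$ and $R_P$ decrease to the original ones. By induction and monotone convergence, its iterates $X^{(k)}$ increase to the original ones. Exchanging two monotone limits shows that its operator $M_Q$ decreases to the original one.

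\subsection{Upper Bound on the Error}\label{app:upper}

\begin{lemma}\label{lem:maurey}
Let $p\ge0$ and $q\ge1$ be integers and let $X\succeq0$ be bounded. If $R_p\preceq(I+X)^{-1}$, then $R_{p+q}\preceq(I+\cF_q(X))^{-1}$.
\end{lemma}

\begin{proof}
Let $t(\omega)=(\mu+\ip{\phi_\omega}{(I+X)^{-1}\phi_\omega})/q$, and let $a$ satisfy $\Ew[ta^2]<\infty$. Give the last $q$ features the weights $a(\omega_j)/q$, and use the first $p$ features to fit the remainder
\[
z=y-\frac1q\sum_{j=p+1}^{p+q}a(\omega_j)\phi_j .
\]
The remainder is independent of the first $p$ features, so $\EE[\cE_{p+q}(y)]\le\EE\ip z{R_pz}+\mu\,\Ew[a^2]/q$. Splitting $z$ into its mean and its fluctuation gives
\[
\EE\ip z{R_pz}\le\|y-\Ew[a\phi]\|^2+\frac1q\Ew\big[a^2\ip{\phi_\omega}{R_p\phi_\omega}\big].
\]
Thus $\EE[\cE_{p+q}(y)]\le\|y-\Ew[a\phi]\|^2+\Ew[ta^2]$, and \eqref{eq:var} concludes.
\end{proof}

\begin{proposition}\label{prop:upper}
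Let $D\ge2$. If $\Ke_{2Q}$ exists and $\Ke_{2Q}\preceq D\Ke_Q$ for all $Q\le P/6$, then $R_P\preceq M_{2P/(3D)}$.
\end{proposition}

\begin{proof}
Let $L=3D/2\ge3$. We show by induction that $R_n\preceq M_{n/L}$ for $1\le n\le P$.

Since $\|\cF_1(0)\|\le1$, \eqref{eq:mono} gives $\cF_{1/2}(\cF_1(0))\preceq\cF_1(0)$. Hence $\Ke_{1/L}\preceq\Ke_{1/2}\preceq\cF_1(0)$. Lemma \ref{lem:maurey} with $p=0$, $q=1$ and $X=0$ then settles the case $n=1$.

For $n\ge2$, let $p=\lceil n/2\rceil$, $q=\lfloor n/2\rfloor\ge n/3$ and $Q=n/(2L)$. By the induction hypothesis, $R_p\preceq M_{p/L}\preceq(I+\Ke_Q)^{-1}$. Moreover,
\[
\cF_q(\Ke_Q)=\frac qQ\Ke_Q\succeq\frac{2L}3\Ke_Q=D\Ke_Q\succeq\Ke_{n/L}.
\]
Lemma \ref{lem:maurey} gives $R_n\preceq M_{n/L}$.
\end{proof}

\subsection{Lower Bound on the Error}\label{app:lower}

The next four lemmas concern the $\eta$-model, with $\eta$ fixed. Define
\[
S_n(\omega)=\mu_\eta(\omega)+\cE_n(\phi_\omega),\qquad
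h_n(\omega)=\EE\Big[\frac1{S_n(\omega)}\Big],\qquad
H_n=\Ew[h_n(\omega)\,\pp].
\]
In the definition of $h_n$, the expectation is over $\omega_1,\dots,\omega_n$, with $\omega$ fixed. The function $h_n$ is nondecreasing in $n$, and $1/h_n\ge\eta v$.

The first lemma turns the random optimal weights into the coefficients of an infinitely wide model.

\begin{lemma}\label{lem:avg}
Let $y\in H$, and let $\mathcal B$ be an event that depends symmetrically on $\omega_1,\dots,\omega_n$. There is a function $a$ such that
\[
\Ew[a\phi]=\EE[\mathbf 1_{\mathcal B}\,\hat f_n],\qquad
\Ew[a^2/h_{n-1}]\le n^2\,\EE\big[\mathbf 1_{\mathcal B}\,(\cE_{n-1}(y)-\cE_n(y))\big].
\]
\end{lemma}

\begin{proof}
Let $b\in\RR^n$ be the optimal weights. They satisfy $|b_j|\,\|\phi_j\|\le\|y\|/\sqrt\eta$, so the expectations below exist. The function
\[
\beta\mapsto\cE_{n-1}(y-\beta\phi_n)+\mu_\eta(\omega_n)\beta^2
\]
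is a quadratic polynomial with leading coefficient $S_{n-1}(\omega_n)$. It attains its minimum $\cE_n(y)$ at $b_n$, and it equals $\cE_{n-1}(y)$ at $0$. Therefore
\[
b_n^2\,S_{n-1}(\omega_n)=\cE_{n-1}(y)-\cE_n(y).
\]
Set $a(\omega)=n\,\EE[\mathbf 1_{\mathcal B}\,b_n\mid\omega_n=\omega]$. Exchangeability gives the first claim. By the Cauchy--Schwarz inequality,
\[
a(\omega)^2\le n^2\,h_{n-1}(\omega)\,\EE\big[\mathbf 1_{\mathcal B}\,b_n^2S_{n-1}(\omega_n)\mid\omega_n=\omega\big].
\]
Dividing by $h_{n-1}(\omega)$ and integrating gives the second claim.
\end{proof}

\begin{lemma}\label{lem:harm}
For every $P\ge1$, $R_P\succeq(I+4PH_{2P})^{-1}$.
\end{lemma}

\begin{proof}
Let $B_n=I-R_n$, so that $0\preceq B_n\preceq I$. Fix $n\le2P$ and $x,z\in H$. Apply Lemma \ref{lem:avg} to the target $x$ and the sure event. Then $\Ew[a\phi]=B_nx$, and
\[
2\ip z{B_nx}=2\,\Ew[a\ip z{\phi_\omega}]
\le\frac{\Ew[a^2/h_{n-1}]}{n^2}+n^2\ip z{H_{n-1}z}
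\le\ip x{(B_n-B_{n-1})x}+4P^2\ip z{H_{2P}z}.
\]
Rearranging, and using $\ip z{B_nz}\ge0$, we obtain
\[
\ip x{B_{n-1}x}\le\ip{x-z}{B_n(x-z)}+4P^2\ip z{H_{2P}z}.
\]
Apply this successively for $n=P+1,\dots,2P$, starting from $x=y$ and using $z/P$ in place of $z$ at each step. The result is
\[
\ip y{B_Py}\le\|y-z\|^2+4P\ip z{H_{2P}z}.
\]
Equivalently, $\ip y{R_Py}\ge2\ip yz-\ip z{(I+4PH_{2P})z}$. Maximizing over $z$ proves the lemma.
\end{proof}

Let $r_n(y)=\inf\{r:\PP(\cE_n(y)\le r)\ge1/2\}$ be the lower median of the error. It satisfies $\PP(\cE_n(y)\le r_n(y))\ge1/2$ and $\PP(\cE_n(y)<r_n(y))\le1/2$.

\begin{lemma}\label{lem:median}
For all $y\in H$, $n\ge1$ and $c>0$,
\[
\ip y{(I+cH_{3n})^{-1}y}\le\Big(1+\frac{144\,n}c\Big)r_n(y).
\]
\end{lemma}

\begin{proof}
Let $r=r_n(y)$. The numbers $\EE[\min(r,\cE_m(y))]$ lie in $[0,r]$ and decrease with $m$. So there is $m\in\{2n+1,\dots,3n\}$ with
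\[
\EE\big[\min(r,\cE_{m-1}(y))-\min(r,\cE_m(y))\big]\le r/n .
\]
Let $\mathcal B$ be the event that the error is at most $r$ whichever one of the first $m$ features is deleted. This event is symmetric. It occurs if each of the groups $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$ achieves error at most $r$ by itself. Hence $\PP(\mathcal B)\ge1/4$.

On $\mathcal B$ we have $\cE_m(y)\le\cE_{m-1}(y)\le r$, so $\EE[\mathbf 1_{\mathcal B}(\cE_{m-1}(y)-\cE_m(y))]\le r/n$. Let $a$ be the function given by Lemma \ref{lem:avg}, divided by $\PP(\mathcal B)$. Then
\[
\|y-\Ew[a\phi]\|^2=\big\|\EE[y-\hat f_m\mid\mathcal B]\big\|^2\le r,\qquad
\Ew[a^2/h_{3n}]\le16m^2\,\frac rn\le144\,nr .
\]
Insert this $a$ in \eqref{eq:var}, with $t=1/(ch_{3n})$.
\end{proof}

The next lemma is the classical argument for thresholds of monotone events \citep{bt}.

\begin{lemma}\label{lem:groups}
For all $y\in H$ and all integers $n,k\ge1$, $\PP(\cE_n(y)<r_{kn}(y))\le1/k$.
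\end{lemma}

\begin{proof}
Call this probability $p$, and split $kn$ features into $k$ groups of size $n$. If one group has error below $r_{kn}(y)$, so does their union. Thus $1-(1-p)^k\le1/2$, which gives $p\le1-2^{-1/k}\le1/k$.
\end{proof}

We now combine these lemmas. We allow a general family of trial operators, because Theorem \ref{thm:scalar} needs it. The statement concerns the original model.

\begin{proposition}\label{prop:lower}
Let $(Y_Q)_{Q>0}$ be a nondecreasing family of bounded positive semidefinite operators such that, for all $Q>0$,
\[
J_Q:=\int_1^\infty\cF_{sQ}(Y_{sQ})\,\frac{ds}{s^3}\preceq A\,Y_Q .
\]
Let $\Lambda=1728A$. Then, for all integers $P,k\ge1$ and all $y\in H$,
\[
R_P\succeq\Big(I+\frac{32}\Lambda J_{\Lambda P}\Big)^{-1}\succeq(I+Y_{\Lambda P})^{-1},
\qquad
\PP\Big(\cE_P(y)<\tfrac12\ip y{(I+Y_{k\Lambda P})^{-1}y}\Big)\le\frac1k .
\]
\end{proposition}

\begin{proof}
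In this proof, the errors and the quantities $R_n,r_n,S_n,h_n,H_n$ belong to the $\eta$-model, while $\cF_Q$ and $J_Q$ keep the original penalty $\mu$. It suffices to prove the bounds in this form and let $\eta\searrow0$, because the errors decrease to the original ones.

Let $\ell_Q(\omega)=\mu+\ip{\phi_\omega}{(I+Y_Q)^{-1}\phi_\omega}$. This function is positive, at most $v(\omega)$, and nonincreasing in $Q$. Define
\[
\rho=\inf_{n\ge1,\ \omega}\ \frac{\mu_\eta(\omega)+r_n(\phi_\omega)}{\ell_{\Lambda n}(\omega)} .
\]
The regularization ensures that $\rho\ge\eta>0$. We will show that $\rho\ge1/2$.

\emph{Step 1: medians control harmonic means.}
Fix $m\ge1$ and $\omega$. By Lemma \ref{lem:groups} and the definition of $\rho$,
\[
\PP\big(1/S_m(\omega)>x_k\big)\le1/k\quad\text{for all }k\ge1,\qquad\text{where }x_k=\frac1{\rho\,\ell_{k\Lambda m}(\omega)} .
\]
The sequence $x_k$ is nondecreasing. Let $V$ have density $s^{-2}$ on $[1,\infty)$, so that $\PP(\lceil V\rceil>k)=1/k$. Then $1/S_m(\omega)$ is stochastically dominated by $x_{\lceil V\rceil}$. Indeed, if $x_k\le x<x_{k+1}$, then
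\[
\PP(1/S_m(\omega)>x)\le1/k=\PP(x_{\lceil V\rceil}>x).
\]
If $x<x_1$ the right-hand probability is $1$, and if $x\ge\sup_kx_k$ the left-hand probability is $0$.

Take $m=jn$ with $j,n\ge1$ integers. Using $\lceil V\rceil\le2V$ and changing variables,
\[
h_{jn}(\omega)\le\frac1\rho\int_1^\infty\frac{ds}{s^2\,\ell_{2js\Lambda n}(\omega)}
\le\frac{2j}\rho\int_1^\infty\frac{ds}{s^2\,\ell_{s\Lambda n}(\omega)} .
\]
Multiply by $\pp$ and integrate. Since $\Ew[\pp/\ell_Q(\omega)]=\cF_Q(Y_Q)/Q$, we obtain
\begin{equation}\label{eq:H}
H_{jn}\preceq\frac{2j}{\rho\Lambda n}\,J_{\Lambda n}\preceq\frac{2jA}{\rho\Lambda n}\,Y_{\Lambda n}.
\end{equation}

\emph{Step 2: harmonic means control medians.}
Let $c=\rho\Lambda n/(6A)=288\rho n$. By \eqref{eq:H} with $j=3$, we have $cH_{3n}\preceq Y_{\Lambda n}$. Lemma \ref{lem:median} therefore gives, for all $y$ and $n$,
\begin{equation}\label{eq:med}
\ip y{(I+Y_{\Lambda n})^{-1}y}\le\Big(1+\frac1{2\rho}\Big)r_n(y).
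\end{equation}

\emph{Step 3: conclusion.}
Taking $y=\phi_\omega$ in \eqref{eq:med} gives
\[
\ell_{\Lambda n}(\omega)\le\Big(1+\frac1{2\rho}\Big)\big(\mu_\eta(\omega)+r_n(\phi_\omega)\big)
\]
for all $n$ and $\omega$. Hence $1/\rho\le1+1/(2\rho)$. Since $\rho>0$, this means $\rho\ge1/2$.

Now \eqref{eq:H} with $j=2$ gives $4PH_{2P}\preceq(32/\Lambda)J_{\Lambda P}\preceq Y_{\Lambda P}$, and Lemma \ref{lem:harm} proves the first claim. By \eqref{eq:med}, $r_{kP}(y)\ge\frac12\ip y{(I+Y_{k\Lambda P})^{-1}y}$, and Lemma \ref{lem:groups} proves the second.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:draw}]
For $s\ge t\ge1$ we have $\Ke_{sQ}\succeq(s/t)\Ke_{tQ}$. Restricting the integral in \eqref{eq:growth} to $s\ge t$ thus gives
\begin{equation}\label{eq:quad}
\Ke_{tQ}\preceq At^2\Ke_Q .
\end{equation}
Proposition \ref{prop:upper} with $D=4A$ yields $R_P\preceq M_{P/(6A)}$. Proposition \ref{prop:lower} applies to $Y_Q=\Ke_Q=\cF_Q(\Ke_Q)$. It yields $R_P\succeq M_{1728AP}$ and the first bound of Theorem \ref{thm:draw}.

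In particular, $R_P$ is invertible. The operator $\Kb_P=R_P^{-1}-I$ satisfies \eqref{eq:main} and $I-R_P=\Kb_P(\Kb_P+I)^{-1}$. The outer inequalities of \eqref{eq:target} follow from \eqref{eq:quad}.

By Markov's inequality, a group of $P$ features has error above $2\ip y{M_{P/(6A)}y}$ with probability at most $1/2$. For $\cE_{kP}(y)$ to exceed this value, $k$ independent groups must all do so. This proves the second bound of Theorem \ref{thm:draw}.
\end{proof}

\subsection{Bounds without a Growth Condition}

\begin{proof}[Proof of Proposition \ref{prop:free}]
It suffices to treat the $\eta$-model. For \eqref{eq:birthday}, this follows from the convergence of $R_P$ and $M_Q$. For \eqref{eq:coupon}, the original $G_P$ is below that of the $\eta$-model, and the events $\{G_P\preceq2M_Q^{\eta}\}$ decrease to $\{G_P\preceq2M_Q\}$, where $M_Q^\eta$ denotes the operator of the $\eta$-model.

Write $M=M_Q^\eta$, and set
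\[
\ell(\omega)=\mu_\eta(\omega)+\ip{\phi_\omega}{M\phi_\omega},\qquad u_j=\frac{M^{1/2}\phi_j}{\sqrt{\ell(\omega_j)}} .
\]
Then $\|u_j\|\le1$, and the fixed point equation reads $Q\,\EE[u_j\otimes u_j]=I-M$. In particular, $\Tr(I-M)\le Q$.

\emph{Lower bound.} Let $U:\RR^P\to H$ have columns $u_j$, and let $\Gamma=U^*U+\mathrm{diag}(\mu_\eta(\omega_j)/\ell(\omega_j))$. Since $I\preceq M^{-1}$, the Woodbury identity gives
\[
G_P\succeq\Big(M^{-1}+\sum_j\frac{\phi_j\otimes\phi_j}{\mu_\eta(\omega_j)}\Big)^{-1}=M^{1/2}(I-U\Gamma^{-1}U^*)M^{1/2}.
\]
The matrix $\Gamma$ is positive definite with unit diagonal. Writing $\Gamma=I+O$, we have
\[
\Gamma^{-1}=2I-\Gamma+O\Gamma^{-1}O\preceq2I+O\Gamma^{-1}O .
\]
Since $U^*U\preceq\Gamma$, the positive semidefinite operator $UO\Gamma^{-1}OU^*$ has trace at most $\Tr(O^2)=\sum_{i\ne j}\ip{u_i}{u_j}^2$. Each term of this sum has mean at most $1/Q$, and $\EE[UU^*]\preceq(P/Q)I$. Hence
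\[
\EE[U\Gamma^{-1}U^*]\preceq\frac{2P+P(P-1)}Q\,I,
\]
which proves \eqref{eq:birthday}.

\emph{Upper bound.} We may assume $P\ge10Q$, since otherwise \eqref{eq:coupon} is trivial. Let $Z_j=(I-M-Q\,u_j\otimes u_j)/P$. Since $\ell/\mu_\eta\ge1\ge Q/P$,
\[
M^{1/2}G_P^{-1}M^{1/2}\succeq M+\frac QP\sum_ju_j\otimes u_j=I-\sum_jZ_j .
\]
So $\sum_jZ_j\preceq I/2$ implies $G_P\preceq2M$.

We use Theorem 7.7.1 of \citet{tropp}. If $Z_j$ are independent centered symmetric matrices with $Z_j\preceq LI$ and $\sum_j\EE Z_j^2\preceq V$, then for $t\ge\|V\|^{1/2}+L/3$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)\ge t\Big)\le4\,\frac{\Tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
\]
Here $Z_j\preceq(Q/P)I$ and $\sum_j\EE Z_j^2\preceq(Q/P)(I-M)$. Compress the $Z_j$ to a finite-dimensional subspace. Let $V$ be $Q/P$ times the compression of $I-M$ with its top eigenvalue raised to $1$. Then $\|V\|=Q/P$ and $\Tr V/\|V\|\le Q+1$. With $t=1/2$, the bound is at most $4(Q+1)e^{-3P/(28Q)}$. Letting the subspace increase to $H$ proves \eqref{eq:coupon}.
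\end{proof}

\subsection{Scalar Effective Ridge}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Let $X_Q=K/\tau_Q$ and $F_Q=\cF_Q(X_Q)$. Statement (ii) says that $F_P\asymp X_P$. By \eqref{eq:tau} and \eqref{eq:mono}, for $s\ge1$,
\begin{equation}\label{eq:XF}
X_Q\preceq X_{sQ}\preceq C_0s^\alpha X_Q,\qquad F_Q\preceq F_{sQ}\preceq C_0s^{\alpha+1}F_Q .
\end{equation}

We first note that a one-sided comparison of $F_P$ and $X_P$ for integers $P$ extends to all real $Q>0$, with a worse constant. For $Q\ge1$ this follows from \eqref{eq:XF}. For $Q\le1$, observe that $\mathcal N(\tau_{1/2})\le1/2$ gives $\|X_{1/2}\|\le1$, so $\|X_Q\|\le4C_0$. Thus $F_Q\asymp Q\cF_1(0)$ and $Q\tau_Q=\mu+\Tr[K(I+X_Q)^{-1}]\asymp\mu+\Tr K$. It follows that $F_Q\asymp QF_1$ and $X_Q\asymp QX_1$.

(ii)$\Rightarrow$(i). Suppose that $X_Q/\kappa\preceq F_Q\preceq\kappa X_Q$ for all $Q$. Then $\cF_Q(X_{\kappa Q})\preceq X_{\kappa Q}$ and $\cF_{Q/2}(X_{Q/(2\kappa)})\succeq X_{Q/(2\kappa)}$. By Proposition \ref{prop:basic}, $\Ke_Q$ exists and
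\[
X_{Q/(2\kappa)}\preceq\Ke_Q\preceq X_{\kappa Q}.
\]
So $\Ke_Q\asymp X_Q$. Since $\alpha<2$, condition \eqref{eq:growth} holds, and Theorem \ref{thm:main} gives (i).

(i)$\Rightarrow$(ii). Lemma \ref{lem:maurey} gives $\cF_P(\Kb_P)\preceq\Kb_{2P}$. With (i), \eqref{eq:mono} and \eqref{eq:XF}, we deduce that $F_Q\preceq\kappa X_Q$ for some $\kappa\ge1$ and all $Q$. This is one half of (ii).

The family $Y_Q=X_{\kappa Q}$ then satisfies $\cF_Q(Y_Q)=F_{\kappa Q}/\kappa\preceq Y_Q$. So Proposition \ref{prop:lower} applies, with $A=C_0/(2-\alpha)$. Split its integral at a point $s_0>1$. Using \eqref{eq:XF} on $[1,s_0]$ and $F_Q\preceq\kappa X_Q$ beyond $s_0$, we get
\[
\Kb_P\preceq\frac{32}{\kappa\Lambda}\int_1^\infty F_{s\kappa\Lambda P}\,\frac{ds}{s^3}
\preceq C(s_0)F_P+C's_0^{\alpha-2}X_P ,
\]
where $C'$ does not depend on $s_0$. By (i), the last term is at most $\Kb_P/2$ once $s_0$ is a large enough constant. Then $X_P\asymp\Kb_P\preceq2C(s_0)F_P$, which is the other half of (ii).
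\end{proof}

\begin{lemma}\label{lem:tail}
Let $T(n)=\sum_{i>n}d_i$ and $\beta\ge0$. Suppose that
\[
0<T(n)\le C_1\Big(\frac{n'+1}{n+1}\Big)^\beta T(n')\qquad\text{for all integers }0\le n\le n'.
\]
Then $0<\tau_Q\le2\cdot4^\beta C_1\,s^{1+\beta}\tau_{sQ}$ for all $\mu\ge0$, $Q>0$ and $s\ge1$.
\end{lemma}

\begin{proof}
First let $\mu=0$. The numbers $a_i=d_i/(d_i+\tau_Q)$ lie in $[0,1]$ and sum to $Q$, and
\[
Q\tau_Q=\sum_id_i(1-a_i)\le\sum_i\min(d_i,\tau_Q).
\]
The equality shows that $Q\tau_Q\ge T(\lceil Q\rceil)$. The inequality shows that $Q\tau_Q\le Q\tau_Q/2+T(\lfloor Q/2\rfloor)$. Hence
\begin{equation}\label{eq:tails}
T(\lceil Q\rceil)\le Q\tau_Q\le2T(\lfloor Q/2\rfloor).
\end{equation}
Since $\lceil sQ\rceil+1\le4s(\lfloor Q/2\rfloor+1)$, the claim follows for $\mu=0$.

Put $C_0=2\cdot4^\beta C_1$. The claim for $\mu=0$ is equivalent to $\mathcal N(\tau/x)\ge(x/C_0)^{1/(1+\beta)}\mathcal N(\tau)$ for all $\tau>0$ and $x\ge1$. The function $\tau\mapsto\mu/\tau$ satisfies the same inequality. So does the sum of the two functions, which is the claim for $\mu>0$.
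\end{proof}

\subsection{ReLU Features}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
All implied constants in this proof are absolute. By rotation invariance, the leverage scores are constant, so $w_P\equiv1$ and Theorem \ref{thm:scalar}(ii) holds with constant $1$. We verify the hypothesis of Lemma \ref{lem:tail} with $\beta=3/4$.

The Funk--Hecke coefficients of the ReLU \citep[Appendix D]{bachc} give $\xi_0=(\EE|x_1|)^2/4$, $\xi_1=1/(4d^2)$, $\xi_k=0$ for odd $k\ge3$, and
\[
\xi_{k+2}=\Big(\frac{k-1}{k+d+1}\Big)^2\xi_k\qquad\text{for even }k\ge0 .
\]
In particular, $\xi_0,\xi_1\ge\xi_2\ge\xi_4\ge\cdots$. For even $k\ge2$, the eigenvalue $\xi_k$ is proportional to $\Gamma(\frac{k-1}2)^2/\Gamma(\frac{k+d+1}2)^2$, and its multiplicity is
\[
N_k=\frac{(2k+d-2)\,\Gamma(k+d-2)}{\Gamma(k+1)\Gamma(d-1)} .
\]
The duplication formula gives $\Gamma(x/2)^2\asymp2^{-x}\Gamma(x)/\sqrt x$ for $x\ge1$. So there is a number $c_d$, depending only on $d$, such that for even $k\ge2$,
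\[
N_k\xi_k\asymp c_d\,k^{-5/2}(k+d)^{-3/2},\qquad
p_k:=\sum_{j\ge k}N_j\xi_j\asymp c_d\,k^{-3/2}(k+d)^{-3/2}.
\]
It follows that $p_k\lesssim(k'/k)^3p_{k'}$ for even $k'\ge k\ge2$. Moreover, $p_2=\mathrm{Var}(|x_1|)/4\asymp1/d\asymp\Tr K$.

For even $k\ge2$, the number of nonzero eigenvalues of degree at most $k$ is
\[
n_k=d+\binom{k+d-1}{d-1}\asymp\prod_{i=1}^{d-1}\frac{k+i}i .
\]
As $d\ge5$, the product has at least four factors. Hence $n_{k'}/n_k\gtrsim(k'/k)^4$ for even $k'\ge k\ge2$.

Let $k(n)$ be the least even $k\ge2$ with $n_k\ge n+1$. Then $T(n)\ge p_{k(n)+2}$. Also $T(n)\le p_{k(n)}$ if $k(n)\ge4$, and $T(n)\le\Tr K\asymp p_2$ otherwise. Thus $T(n)\asymp p_{k(n)}$.

Now let $n\le n'$, $k=k(n)$ and $k'=k(n')$. If $k'>k$, then $(n'+1)/(n+1)\ge n_{k'-2}/n_k\gtrsim(k'/k)^4$. In all cases, therefore,
\[
\frac{T(n)}{T(n')}\lesssim\Big(\frac{k'}k\Big)^3\lesssim\Big(\frac{n'+1}{n+1}\Big)^{3/4}.
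\]

Lemma \ref{lem:tail} and Theorem \ref{thm:scalar} give $\Kb_P\asymp K/\tau_P$. The self-adjoint operator $\Kb_P$ commutes with rotations, so it acts as a scalar on the harmonics of each degree. This proves the formula for $\EE[\hat f_P]$, and \eqref{eq:bv} gives the three estimates. For fixed $d$, the same computation gives $T(n)\asymp_d(n+1)^{-3/(d-1)}$, and \eqref{eq:tails} gives the rate stated after the corollary.
\end{proof}

\subsection{Critical Exponent}

\begin{proof}[Proof of Proposition \ref{prop:critical}]
Let $H$ have an orthonormal basis consisting of $y$ and of vectors $e_u$ indexed by the finite sequences $u$ of signs, including the empty one. For independent uniform signs $\sigma,x_1,x_2,\dots$, set
\[
\phi=\sigma y+\sum_{j\ge0}2^{-j(\alpha-1)/2}\,x_{j+1}\,e_{(x_1,\dots,x_j)} .
\]
The kernel is diagonal in this basis. Its eigenvalue is $1$ on $y$ and $2^{-j\alpha}$ on each of the $2^j$ vectors of level $j$. Hence $d_i\asymp i^{-\alpha}$, and the norm and the leverage scores are constant. By Proposition \ref{prop:basic} and \eqref{eq:tails}, $\ip y{M_Py}=\tau_P/(1+\tau_P)\asymp P^{-\alpha}$.

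Choose $J$ with $P\le2^J<2P$. Call $u\in\{\pm1\}^J$ \emph{good} if exactly two sampled features have $(x_1,\dots,x_J)=u$ and their signs $\sigma$ differ. The expected number of good sequences is
\[
\binom P2\,2^{-J-1}(1-2^{-J})^{P-2}\asymp P .
\]
Changing one feature changes this number by at most $2$. By the bounded differences inequality, there is $c>0$ such that, for large $P$, there are at least $m=\lceil cP\rceil$ good sequences with probability at least $1-e^{-cP}$.

Condition on the signs $\sigma,x_1,\dots,x_J$ of all sampled features, and select $m$ good sequences. For the $i$-th one, let $Z_i$ be the number of further signs on which its two features agree before they first disagree. The $Z_i$ are independent, with $\PP(Z_i\ge k)=2^{-k}$. Put $W_i=2^{(\alpha-1)Z_i}$.

Half the difference of the two features, taken in the appropriate order, equals $y+\zeta_i$, where
\[
\|\zeta_i\|^2\le\sum_{j\ge J+Z_i}2^{-j(\alpha-1)}\le\frac{2P^{1-\alpha}}{W_i}.
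\]
The vector $\zeta_i$ involves only those $e_u$ whose index extends the $i$-th good sequence, so the $\zeta_i$ are orthogonal. Averaging the vectors $y+\zeta_i$ with weights proportional to $W_i$ gives $\cE_P(y)\le2P^{1-\alpha}/\sum_{i\le m}W_i$. Since $\cE_P(y)\le1$ always,
\[
P^\alpha\,\EE[\cE_P(y)]\le\frac2c\,\EE\Big[\Big(\frac1m\sum_{i\le m}W_i\Big)^{-1}\Big]+P^\alpha e^{-cP}.
\]
For $\alpha\ge2$ we have $W_i\ge1$ and $\EE[W_i]=\infty$. By the law of large numbers and bounded convergence, the right-hand side tends to $0$.
\end{proof}

\end{document}
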